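# The Optimal Smoothness of Dynamic Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport map $T$ is the time-one flow of many velocity fields. Tsimpos, Ren, Zech and Marzouk showed that rescheduling the straight-line interpolation of $T$ makes the Lipschitz constant of the velocity exponentially smaller. We determine how far this gain extends to derivatives of order $k\ge2$, allowing every flow that stays inside the domain. Let $d\ge2$ and $s>k$. In the worst case over well-conditioned Brenier maps with $C^k$ norm $M$ and $C^s$ norm $N$, the least $C^k$ norm of a velocity field that realizes $T$ exactly is of order
$$\min\left\{M^{\min(1,\,d/(k-1))},\ \ln N\right\}.$$
Any extra smoothness therefore yields an exponential gain. Without it, and for $k\le d+1$, straight lines are worst-case optimal up to a constant, even if one may switch to another transport between the same measures. The exponential gain is impossible in dimension one, and no scalar or matrix-valued schedule achieves it. The logarithmic bound is proved by assembling $T$ from boundedly many squeezes and shears. The lower bound tests the Jacobian determinant against plane waves.

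**Keywords:** measure transport, optimal transport, flow-based models, lower bounds, diffeomorphism groups

## 1. Introduction

Many methods for sampling and density estimation describe a target measure $\nu$ as the image $T_\sharp\mu$ of a simple measure $\mu$. In flow-based models the object that is learned is a velocity field $v$, and the map is recovered by solving
$$\frac{d}{dt}X_t(x)=v(X_t(x),t),\qquad X_0(x)=x,\qquad T=X_1. \tag{1}$$
The approximation and statistical theory of these models is expressed through $C^k$ norms of $v$ on a bounded domain (Marzouk et al., 2024, 2025). Since $T$ does not determine $v$, one can ask how small these norms can be made.

### 1.1 Challenges and motivations

Tsimpos et al. (2025) studied this question for first derivatives. Let $\nabla T$ be symmetric positive definite, with extreme eigenvalues $\sigma_{\min}<1<\sigma_{\max}$ over the domain. They found the best schedule $\tau$ in $X_t=\mathrm{id}+\tau(t)(T-\mathrm{id})$. It lowers the Lipschitz constant of $v$ from $\max\{\sigma_{\max},\sigma_{\min}^{-1}\}-1$ to at most $\ln(\sigma_{\max}/\sigma_{\min})$. By Grönwall's inequality, every velocity field needs at least $\ln\max\{\sigma_{\max},\sigma_{\min}^{-1}\}$. At first order, their result can thus be improved by a factor of at most two.

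For higher derivatives the gap is much wider. The known upper bounds are polynomial in $\|T\|_{C^k}$ (Marzouk et al., 2025), while Grönwall's inequality gives a logarithmic lower bound. With unlimited room one could magnify space until $T$ looks almost linear, apply it, and shrink back. In a bounded domain, magnifying one region compresses the others. We ask: *can a flow confined to the domain make the higher derivatives of its velocity exponentially smaller than those of the map it realizes?*

### 1.2 Our contributions

- For $d\ge2$ and any $s>k$, we realize $T$ exactly by a velocity whose space-time $C^k$ norm is logarithmic in $\|T\|_{C^s}$ and $\sigma_{\min}^{-1}$. The result also covers monotone maps with non-symmetric Jacobian, and Knothe–Rosenblatt maps.
- When only $\|T\|_{C^k}$ is controlled, we show that the optimal norm is polynomial, and we find its exponent.
- We prove one lower bound that matches both regimes and locates the crossover. It applies to all confined flows between the two measures, whichever map they realize.
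- We show that the gain needs at least two dimensions. It is also out of reach of the matrix-valued schedules proposed by Tsimpos et al. (2025).

### 1.3 Related work

The closest works are Tsimpos et al. (2025) and Marzouk et al. (2025). Later results on the design and regularity of interpolations (Chen et al., 2025; Becker et al., 2026; Stéphanovitch, 2026) give Lipschitz bounds within prescribed families of paths. Cheng et al. (2026) identify the least time needed to reach a map with a geodesic distance. For one-dimensional ReLU flows they show that it equals the variation of $\ln T'$. That variation is also a standard length function on diffeomorphism groups of one-manifolds (Navas, 2020; Eynard-Bontemps and Militon, 2025), and it is the obstruction we use for $d=1$. We know of no earlier logarithmic upper bound, or matching polynomial lower bound, for our problem when $d,k\ge2$.

Several of our devices are borrowed. Amplifying a small diffeomorphism by conjugation, and using commutators to control supports, are standard in the study of distortion elements (Calegari and Freedman, 2006; Avila, 2008; Militon, 2013). The three shears in Lemma 10 go back to Klee (1955). Jerrard and Maor (2019) cut space into strips and squeeze them to obtain short paths in weak Sobolev metrics. Our lower bound is related to work on linear superpositions (Vitushkin, 1964), in particular to the Riemann–Lebesgue argument of Kaufman (1974).

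## 2. Preliminaries

### 2.1 Notation

Fix an integer $k\ge2$, a real number $s>k$, and a compact convex set $\Omega\subset\mathbb R^d$ with the origin in its interior. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $d,k,s,\Omega$ and may change from line to line. Put
$$\theta=\min\{1,\ d/(k-1)\}.$$

We write $|\cdot|$ for Euclidean norms, operator norms and volume, and $B_r$ for the closed ball of radius $r$ about the origin. For an integer $j$, let $\|f\|_{C^j(E)}=\max_{i\le j}\sup_E|\nabla^if|$. For $0<\gamma<1$, the maximum defining the $C^{j+\gamma}$ norm also includes the $\gamma$-Hölder seminorm of $\nabla^jf$. Juxtaposition of maps denotes composition. A map $F$ is *$\alpha$-monotone* if $(F(p)-F(q))\cdot(p-q)\ge\alpha|p-q|^2$ for all $p,q$.

### 2.2 Transport maps

For $2\le M\le N\le\infty$ with $M$ finite, let $\mathcal B(M,N)$ be the set of $C^k$ maps $T:\Omega\to\Omega$ with symmetric Jacobian such that
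$$\tfrac12I\preceq\nabla T\preceq2I,\qquad \|T-\mathrm{id}\|_{C^k(\Omega)}\le M,\qquad \|T-\mathrm{id}\|_{C^s(\Omega)}\le N.$$
The last condition is void when $N=\infty$. These are gradients of convex functions, hence Brenier maps. The eigenvalue bounds isolate the effect of higher derivatives from that of conditioning.

### 2.3 Admissible velocities

A field $v$ on $\mathbb R^d\times[0,1]$ is *admissible* if it has compact support, is continuous together with its spatial derivatives up to order $k$, and its flow satisfies $\Omega_t:=X_t(\Omega)\subset\Omega$ for all $t$. It *realizes* $T$ if $X_1=T$ on $\Omega$. Set
$$\Lambda_k[v]=\sup_{t\in[0,1]}\|v(\cdot,t)\|_{C^k(\Omega_t)},\qquad \Lambda_k^*(T)=\inf\{\Lambda_k[v]: v\text{ is admissible and realizes }T\}.$$
As in Tsimpos et al. (2025), the velocity is measured only on $\Omega_t$. Our upper bounds also hold for its norm on all of $\mathbb R^d$. We will use Liouville's formula
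$$\ln\det\nabla X_1(x)=\int_0^1(\operatorname{div}v)(X_t(x),t)\,dt. \tag{2}$$

## 3. Main Results

We begin with the exponential gain, which needs neither symmetry nor good conditioning.

**Theorem 1.** *Let $d\ge2$ and $2\le N<\infty$, and let $T:\Omega\to\Omega$ satisfy $\|T-\mathrm{id}\|_{C^s(\Omega)}\le N$. Suppose that either*

*(a) $T$ is $N^{-1}$-monotone, or*

*(b) $\nabla T$ is lower triangular with diagonal entries at least $N^{-1}$.*

*Then $T$ is realized by an admissible field with*
$$\|v\|_{C^k(\mathbb R^d\times[0,1])}\le C\ln N.$$

The proof is in Appendix A.2. A shear costs $O(\ln N)$, because it can be carried out while space is squeezed. Boundedly many shears and simple one-dimensional flows can match the Taylor expansion of a map $h$ along a hyperplane. This lets us reproduce $h$ on many thin slabs at once, but gives no control between the slabs. That lack of control does not affect $hbh^{-1}$ when $b$ is supported in the slabs. Three such maps $b$ compose to a translation, and $h$ can be read off from the conjugate of this translation.

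Without extra smoothness we have a weaker bound.

**Theorem 2.** *For every $d\ge1$ and $T\in\mathcal B(M,\infty)$, we have $\Lambda_k^*(T)\le CM^\theta$.*

The proof is in Appendix A.3. Straight lines cost $O(M)$. Alternatively, one can magnify by $M^{1/(k-1)}$ and treat the resulting $M^{d/(k-1)}$ cells one at a time, at constant cost each.

The better of these two theorems cannot be improved.

**Theorem 3.** *For all $d\ge1$ and all $M,N$ as in Section 2.2, there is a smooth $T\in\mathcal B(M,N)$, equal to the identity near $\partial\Omega$, with the following property. Let $\nu$ be uniform on $\Omega$ and $\mu=(T^{-1})_\sharp\nu$. Every admissible $v$ with $(X_1)_\sharp\mu=\nu$ satisfies*
$$\Lambda_k[v]\ge c\min\{M^\theta,\ \ln N\}.$$

The proof is in Appendix A.4. By (2), a smooth velocity can create a strong, fine oscillation in the density only by stretching its wavelength. The volume constraint limits the average stretching over positions and directions. We construct a density that oscillates in almost every direction near every point of a cube.

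Together the three theorems give the optimal order.

**Corollary 4.** *For $d\ge2$,*
$$\sup_{T\in\mathcal B(M,N)}\Lambda_k^*(T)\asymp\min\{M^\theta,\ \ln N\}.$$

Finally, the logarithm requires both a second dimension and paths more general than schedules.

**Proposition 5.** *Let $P=\min\{M^{1/(k-1)},N^{1/(s-1)}\}$.*

*(i) If $d=1$, then $\sup_{T\in\mathcal B(M,N)}\Lambda_k^*(T)\asymp P$.*

*(ii) For every $d$ there is $T\in\mathcal B(M,N)$ such that $\Lambda_k[v]\ge cP$ whenever $v$ realizes $T$ through a flow of the form $X_t=\mathrm{id}+S(t)(T-\mathrm{id})$ on $\Omega$, with $S(t)\in\mathbb R^{d\times d}$.*

The proof is in Appendix A.5.

**Remark.** Theorem 1 concerns regularity, and does not by itself improve end-to-end error bounds. Differentiating (2) gives
$$\sup_\Omega|\nabla\ln\det\nabla T|\le d\,\Lambda_2[v]\,\sup_{t}\sup_\Omega|\nabla X_t|. \tag{3}$$
If the left side is a power of $N$, every field of logarithmic norm must stretch space by a power of $N$ at some intermediate time. Read in the other direction, Theorem 1 measures expressivity: for large $R$, fields of $C^k$ norm $R$ realize every map in $\mathcal B(e^{cR},e^{cR})$.

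## 4. Examples

### 4.1 A rough shear

Let $\Omega=[-1,1]^2$ and $T(x,y)=(x,y/2+f(x))$, where $|f|\le1/2$ and $\|f\|_{C^k}\le N$. Apply in turn the time-one flows of
$$-\ln(2N)\,y\,e_2,\qquad N^{-1}f(x)\,e_2,\qquad (\ln N)\,y\,e_2.$$
The result is $T$, the trajectories stay in $\Omega$, and the $C^k$ norms are $O(\ln N)$. No extra smoothness is needed here, since all oscillations have the same direction. Theorem 3 shows that this fails once the direction varies.

### 4.2 Smoothing a given flow

Let $d\ge2$, and let $w$ be a field whose flow maps $\Omega$ onto itself at all times. Suppose $|\nabla w|\le L$ and $\|w(\cdot,t)\|_{C^{k+1}(\Omega)}\le N$. Cut $[0,1]$ into $1+\lfloor4L\rfloor$ equal intervals. By Grönwall's inequality, the flow map $\Phi$ over each interval satisfies
$$|\nabla\Phi-I|\le e^{1/4}-1<\tfrac12,\qquad \|\Phi-\mathrm{id}\|_{C^{k+1}}\le N^C.$$
Apply Theorem 1 to each piece. The time-one map of $w$ is then realized by a field of spatial $C^k$ norm at most $C(1+L)\ln N$.

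## 5. Discussion

In dimension two and above, the exponential improvement of Tsimpos et al. (2025) extends to every order of differentiation, provided the map is controlled in a slightly stronger norm than the velocity. Theorem 3 shows that this proviso is necessary.

Three questions remain open. We have not tracked how the constants depend on $d$ or on $s-k$. Our flows move $\Omega$ into itself, and we do not know whether Theorem 1 has an analogue for fields tangent to the boundary. We also do not know whether the product $(1+L)\ln N$ in Section 4.2 can be replaced by the sum $L+\ln N$.

## Appendix A. Proofs of main results

### A.1 Preliminary results

A *cutoff* is a smooth compactly supported function with values in $[0,1]$. We write $F_\eta$ for the convolution of $F$ with a standard non-negative mollifier supported in $B_\eta$. For $0<\epsilon\le1$, define
$$[f]_\epsilon=\max_{1\le j\le k}\epsilon^{j-1}\sup|\nabla^jf|,\qquad \|f\|_\epsilon=\max\{[f]_\epsilon,\ \epsilon^{-1}\sup|f|\}.$$
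An $L^{-1}$-monotone $C^1$ map $F$ of $\mathbb R^d$ is a diffeomorphism with $|\nabla F^{-1}|\le L$. If also $L\ge2$ and $[F]_\epsilon\le L$, the chain rule applied to $F(\epsilon\,\cdot)/\epsilon$ gives
$$[w\circ F^{-1}]_\epsilon\le L^C[w]_\epsilon. \tag{4}$$

We compose time-one maps by running their fields on consecutive time intervals, each with a fixed smooth schedule that is constant near its endpoints. If the interval lengths are proportional to the spatial $C^k$ norms, the resulting spatial norm is at most $C$ times their sum. For boundedly many fields and equal lengths, the same holds for space-time norms. Reversing time gives inverses.

**Lemma 6.** *If $u$ is supported in $B_r$ and $\|u\|_{C^k}\le1/2$, then $\mathrm{id}+u$ is the time-one map of a field supported in $B_r$ with space-time $C^k$ norm at most $C$.*

*Proof.* Take $v(\cdot,t)=u\circ(\mathrm{id}+tu)^{-1}$. The map $(p,t)\mapsto(p+tu(p),t)$ is a diffeomorphism, and its inverse has bounded derivatives of orders $1$ to $k$. ∎

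**Lemma 7.** *Let $T:\Omega\to\Omega$, $\Omega\subset B_r$ and $0<\rho\le1$. Suppose $w$ is supported in $B_r$ and its time-one map sends $\rho x$ to $\rho T(x)$ for all $x\in\Omega$. Then $T$ is realized by an admissible field of norm at most $C_r(1+\ln\rho^{-1}+\|w\|)$. The norm may be either the spatial or the space-time $C^k$ norm.*

*Proof.* Fix $\lambda\in(0,1]$ with $B_{\lambda r}\subset\Omega$, and a cutoff $\chi$ equal to $1$ on $\Omega$. Run in turn the fields
$$\ln(\lambda\rho)\chi(p)p,\qquad \lambda w(p/\lambda,t),\qquad -\ln(\lambda\rho)\chi(p)p.$$
They move $x$ to $\lambda\rho x$, then to $\lambda\rho T(x)$, then to $T(x)$. The first and last stages stay in $\Omega$ by convexity, and the second stays in $B_{\lambda r}$. ∎

**Lemma 8.** *Let $L\ge2$ and $0<\epsilon\le1$. Suppose $T\in C^k(\Omega;\mathbb R^d)$ is $L^{-1}$-monotone and $\|T\|_{C^j(\Omega)}\le L\epsilon^{1-j}$ for $1\le j\le k$. Then $T$ has an $(8L)^{-1}$-monotone extension $F\in C^k(\mathbb R^d;\mathbb R^d)$ with $[F]_\epsilon\le L^C$.*

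*If $\epsilon=1$ and $\|T\|_{C^{k+\gamma}(\Omega)}\le L$ for a fixed $\gamma\in(0,1)$, we can also bound the $\gamma$-Hölder seminorm of $\nabla^kF$ by $L^C$.*

*Proof.* Stein's extension operator is bounded from $C^j(\Omega)$ to $C^j(\mathbb R^d)$ for all integers $j$ simultaneously. In the Hölder case we use instead Whitney's operator, which is bounded on $C^{k+\gamma}$. For both, see Stein (1970, Chapter VI). We obtain an extension $E$ with $\|E\|_{C^j}\le CL\epsilon^{1-j}$ for $1\le j\le k$.

Let $U_\delta$ be the closed $\delta$-neighborhood of $\Omega$, which is convex. Since $|\nabla^2E|\le CL/\epsilon$, the map $E$ is $(2L)^{-1}$-monotone on $U_{3\delta}$ for $\delta=c\epsilon/L^2$. Take $\Gamma=CL\ge\sup|\nabla E|$ and $K=2L\Gamma^2$. On $U_{3\delta}$, for unit vectors $\xi$,
$$|(K^{-1}\nabla E-I)\xi|^2\le1-\frac1{LK}+\frac{\Gamma^2}{K^2}=1-\frac1{2LK}.$$
Thus $K^{-1}E-\mathrm{id}$ has Lipschitz constant at most $1-(4LK)^{-1}$ there. Kirszbraun's theorem extends it to a map $H$ of $\mathbb R^d$ with the same constant. Then $G=K(\mathrm{id}+H)$ is $2K$-Lipschitz, $(4L)^{-1}$-monotone, and equal to $E$ on $U_{3\delta}$.

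Let $\chi$ be a cutoff equal to $1$ on $\Omega$ and supported in $U_{2\delta}$, with $|\nabla^j\chi|\le C_j\delta^{-j}$. For $\eta\le\delta$ put $F=G_\eta+\chi(E-G_\eta)$. On $U_{2\delta}$ we have
$$|E-G_\eta|\le CL\eta,\qquad |\nabla(E-G_\eta)|\le CL\eta/\epsilon.$$
Choosing $\eta=c\delta/L^2$ gives $|\nabla(F-G_\eta)|\le(8L)^{-1}$, which proves monotonicity. The derivative and Hölder bounds follow from Leibniz's rule and $|\nabla^jG_\eta|\le C_jK\eta^{1-j}$ for $j\ge1$. ∎

### A.2 Proof of Theorem 1

In this subsection, constants may also depend on the constants in the hypotheses of a lemma. They never depend on $N$.

**Definitions.**

- A smooth function $f$ is *tame* if $\sup|\nabla^jf|\le N^{C_j}$ for every $j\ge0$.
- A diffeomorphism $F$ of $\mathbb R^d$ is *tame* if $F-\mathrm{id}$ is tame and $\det\nabla F\ge N^{-C}$. By the chain rule, inverses and products of boundedly many tame diffeomorphisms are tame.
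- A diffeomorphism $H$ of $\mathbb R^d$ is *cheap* if, for some $\rho\in[N^{-C},1]$, the map $\rho H(\cdot/\rho)$ is the time-one map of a field supported in $B_C$ with space-time $C^k$ norm at most $C\ln N$.
- A map is *locally cheap* if, for each fixed $A$, it agrees on $B_{N^A}$ with a cheap diffeomorphism. The constants may depend on $A$.

By Lemma 7, it suffices to show that $T$ agrees on $\Omega$ with a cheap diffeomorphism.

We use two kinds of *elementary maps*. The first is a shear $p\mapsto p+f(p)e_i$, where $f$ is tame and independent of $p_i$. The second applies to a single coordinate the time-$t$ flow of a fixed field $\zeta\in C_c^\infty(\mathbb R)$, with $|t|\le C\ln N$. Both kinds are tame, the second by Grönwall's inequality, and their inverses are elementary. A *word* is a product of boundedly many elementary maps.

**Lemma 9.** *(a) Cheap diffeomorphisms are closed under inversion, products of bounded length, and conjugation by dilations with ratio in $[N^{-C},N^C]$. Locally cheap maps are closed under products of bounded length.*

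*(b) Words are locally cheap, as are diagonal linear maps with entries in $[N^{-C},N^C]$.*

*Proof.* (a) Let $\Phi$ be a diffeomorphism equal to the identity outside $B_r$, and let $\lambda\in[N^{-C},1]$. Let $D$ be the time-one map of $(\ln\lambda)\chi(p)p$, where $\chi=1$ on $B_r$. Then $\lambda\Phi(\cdot/\lambda)=D\Phi D^{-1}$. So the parameter $\rho$ in the definition may be decreased by any fixed power of $N$. This handles conjugation. It also lets us choose a common $\rho$ for the factors of a product and concatenate their fields.

A cheap diffeomorphism is the identity outside $B_{N^C}$, so it maps balls of polynomial radius into such balls. This gives the last assertion.

(b) Fix $A\ge0$ and a cutoff $\chi$ equal to $1$ on the unit ball. The time-one map of $\chi(p)\operatorname{diag}(\ln a_i)p$ equals $\operatorname{diag}(a_i)$ on $B_{N^{-C}}$. Conjugating by a dilation proves the claim for diagonal maps.

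Now let $D$ be diagonal, with entry $\lambda$ in position $i$ and $N^{-A}$ elsewhere. If $S$ is a shear in direction $e_i$, then
$$DSD^{-1}(p)=p+\lambda f(N^Ap)e_i.$$
For $\lambda=N^{-C}$ small enough, $D(B_{N^A})\subset B_1$ and $\|\lambda\chi f(N^A\cdot)\|_{C^k}\le1/2$. By Lemma 6, $DSD^{-1}$ agrees on $B_1$ with a cheap map. Hence $S$ does on $B_{N^A}$.

For an elementary map of the second kind take $\lambda=1$. The map commutes with $D$. Write $\hat p$ for the coordinates other than $p_i$. On $\{|\hat p|\le1\}$, it is the time-one map of $t\chi(\hat p)\zeta(p_i)e_i$, with $\chi$ now a cutoff on $\mathbb R^{d-1}$. This field has norm $O(\ln N)$. ∎

From now on write $p=(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. This is where $d\ge2$ is used.

**Lemma 10.** *Let $G(x,y,z)=(g(x,y,z),y,z)$ be a tame diffeomorphism. There is a word $W$ such that*
$$|\nabla^i(W^{-1}G-\mathrm{id})|\le N^{C_0}|y|^{k+1-i},\qquad 0\le i\le k.$$
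*The constant $C_0$, the length of $W$, and the constants of its factors are controlled by the tameness constants of $G$.*

*Proof.* Every map below preserves $z$. We omit $z$ from the notation, so that functions of $x$ may also depend on it. The symbol $O(y^i)$ denotes the order of vanishing on $\{y=0\}$.

*Step 1: values.* Put $g_0(x)=g(x,0)$ and $f(x)=g_0(x)-x$. Choose a tame $\ell$ with $\ell(y)=y$ on the range of $f$. Let $W_0$ apply in turn the shears
$$y\mapsto y+f(x),\qquad x\mapsto x+\ell(y),\qquad y\mapsto y-f(g_0^{-1}(x)).$$
Then $W_0(x,0)=G(x,0)$. The tame diffeomorphism $E_0=W_0^{-1}G$ therefore has the form
$$E_0(x,y)=\big(x+O(y),\ a_0(x)y+O(y^2)\big),\qquad a_0(x)=\det\nabla E_0(x,0)\ge N^{-C}.$$

*Step 2: the normal derivative.* Let $a(x)\ge N^{-C}$ be tame, and choose $\Gamma=N^C\ge2$ with $\Gamma^{-1}\le a\le\Gamma$. Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to $y(1-y)$ on $[0,1]$, and let $\omega$ be its flow at time $\ln\Gamma$. On $[0,1]$,
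$$\omega'(y)=\frac{\Gamma}{(1+(\Gamma-1)y)^2}.$$
The tame function $y_a=(\sqrt{\Gamma/a}-1)/(\Gamma-1)$ takes values in $[0,1]$ and satisfies $\omega'(y_a)=a$. Hence
$$P_a(x,y)=(x,n_a(x,y)),\qquad n_a(x,y)=\omega(y+y_a(x))-\omega(y_a(x))=a(x)y+O(y^2),$$
is a word of length three. The map $E_1=P_{a_0}^{-1}E_0$ has the form $(x+O(y),\,y+O(y^2))$.

*Step 3: higher orders.* For $i\ge1$, let $\mathcal J_i$ consist of the tame diffeomorphisms of the form
$$\big(x+\alpha(x)y^i+O(y^{i+1}),\ \ y+\beta(x)y^{i+1}+O(y^{i+2})\big).$$
Call $(\alpha,\beta)$ the leading pair. It is tame. Substitution shows that $\mathcal J_i$ is closed under composition and inversion, and that leading pairs add under composition. An element with leading pair zero lies in $\mathcal J_{i+1}$.

Let $\chi$ be a cutoff equal to $1$ near $0$. Let $U$ be the shear $x\mapsto x+\chi(y)y^i$, and let $V$ apply to $y$ the time-one flow of $\chi(y)y^{i+1}$.

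Near $y=0$, the point $(x',y')=P_a^{-1}UP_a(x,y)$ satisfies
$$x'=x+n_a(x,y)^i,\qquad n_a(x',y')=n_a(x,y).$$
Since $\partial_xn_a=O(y)$, we get $y'=y+O(y^{i+1})$. So $P_a^{-1}UP_a\in\mathcal J_i$, and the first entry of its leading pair is $a^i$.

For $P_a^{-1}VP_a$ we have $x'=x$ and
$$n_a(x,y')=n_a(x,y)+a^{i+1}y^{i+1}+O(y^{i+2}).$$
So this map lies in $\mathcal J_i$ with leading pair $(0,a^i)$.

Every tame function $\alpha$ equals $a_1^i-a_2^i$ for some tame $a_1,a_2\ge1$: take $a_2^i=1+\sup|\alpha|$. Two conjugates of $U^{\pm1}$ therefore produce any tame first entry, and two conjugates of $V^{\pm1}$ then adjust the second.

Given $E_i\in\mathcal J_i$, choose in this way a word $W_i\in\mathcal J_i$ with the same leading pair, and set $E_{i+1}=W_i^{-1}E_i\in\mathcal J_{i+1}$. For $W=W_0P_{a_0}W_1\cdots W_k$ we obtain $W^{-1}G=E_{k+1}=\mathrm{id}+O(y^{k+1})$. This map is tame, so Taylor's theorem gives the estimate. ∎

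**Proposition 11.** *Let $h(x,y,z)=(g(x,y,z),y,z)$ be a tame diffeomorphism equal to the identity outside $Q=[-1,1]^d$. Then $h$ agrees on $Q$ with a cheap diffeomorphism.*

*Proof.* Let $\epsilon=N^{-A}$, with $A>0$ to be chosen. For $j\in\mathbb Z$ and $n\in\{0,1,2\}$, put
$$S_j=\{p\in[-6,6]^d:|y-j\epsilon|\le\epsilon\},\qquad J_n=n+3\mathbb Z,\qquad S^n=\bigcup_{j\in J_n}S_j.$$

*Step 1: there is a cheap $H_n$ equal to $h$ on $S^n$.* The translations $t_j(x,y,z)=(x+20j,\,y-j\epsilon,\,z)$ lay the slabs end to end along $\{y=0\}$. Define
$$G=t_jht_j^{-1}\quad\text{on }\{|x-20j|\le10\},\qquad j\in\mathbb Z.$$
The pieces fit together smoothly because $h$ is the identity for $|x|\ge1$. The tameness constants of $G$ are those of $h$, whatever the value of $\epsilon$. Lemma 10 therefore gives a word $W$ with $C_0$ independent of $A$. Put $w=W^{-1}G-\mathrm{id}$.

Take a cutoff $\chi$ equal to $1$ on $[-6,6]^d$, and a cutoff $\chi_1$ equal to $1$ on $[-1,1]$ and supported in $(-3/2,3/2)$. Define
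$$u(p)=\chi(p)\sum_{j\in J_n}\chi_1(y/\epsilon-j)\,w(t_jp).$$
The summands have disjoint supports, so $|\nabla^iu|\le CN^{C_0}\epsilon^{k+1-i}$ for $i\le k$. Now fix $A$ so that $CN^{C_0}\epsilon\le1/4$. Then $|u|\le\epsilon/4$, and $\mathrm{id}+u$ is cheap by Lemma 6.

Choose tame functions $f_1,f_2$ such that, for all $j\in J_n$ with $|j|\le7/\epsilon$,
$$f_1(y)=20j\ \text{ if }|y-j\epsilon|\le\tfrac54\epsilon,\qquad f_2(x)=j\epsilon\ \text{ if }|x-20j|\le7.$$
Let $\Sigma$ be the shear $x\mapsto x+f_1(y)$ followed by the shear $y\mapsto y-f_2(x)$. For these $j$, it equals $t_j$ on $\{|x|\le7,\ |y-j\epsilon|\le\frac54\epsilon\}$. If $p\in S_j$ with $j\in J_n$, this set contains both $p+u(p)$ and $h(p)$. Hence
$$W\Sigma(p+u(p))=W\big(t_jp+w(t_jp)\big)=G(t_jp)=t_jh(p)=\Sigma h(p).$$
So $h=\Sigma^{-1}W\Sigma(\mathrm{id}+u)$ on $S^n$. The right side is locally cheap by Lemma 9.

*Step 2: a translation built from the slabs.* Take $\varphi\in C_c^\infty(-1,1)$ with $\sum_j\varphi(\cdot-j)=1$, and set $\phi_n(y)=\sum_{j\in J_n}\varphi(y/\epsilon-j)$. Let $\chi_2$ be a cutoff equal to $1$ on $[-5,5]^d$ and supported in $(-6,6)^d$. With $\lambda=\epsilon^k$, let $q$ and $\beta_n$ be the time-one maps of
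$$(\ln\lambda)\,\chi_2(p)\,x\,e_1\qquad\text{and}\qquad 3\lambda\,\chi_2(p)\,\phi_n(y)\,e_1.$$
These fields have $C^k$ norms $O(\ln N)$ and $O(1)$. Thus $b_n=q^{-1}\beta_nq$ is cheap. It is the identity outside $S^n$, because $\beta_n$ is and $q(S^n)=S^n$.

On each line parallel to $e_1$, the fields defining $\beta_0,\beta_1,\beta_2$ are constant multiples of a single field. So $\beta_0\beta_1\beta_2$ is the time-one map of $3\lambda\chi_2e_1$. Also $q(x,y,z)=(\lambda x,y,z)$ on $[-5,5]^d$. It follows that $b=b_0b_1b_2$ satisfies $b(p-3e_1)=p$ for all $p\in Q$.

*Step 3: conjugation.* Since $H_n=h$ on $S^n$ and $b_n$ is the identity elsewhere,
$$hb_nh^{-1}=H_nb_nH_n^{-1}\quad\text{on all of }\mathbb R^d.$$
The product $hbh^{-1}$ of these three maps is therefore cheap. For $p\in Q$, the point $p-3e_1$ is fixed by $h$, so
$$h(p)=(hbh^{-1})(p-3e_1).$$
Translation by $-3e_1$ is a shear, and Lemma 9 completes the proof. ∎

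*Proof of Theorem 1.* Assume (a), and put $\gamma=\min\{s-k,1/2\}$.

*Reduction to a smooth map.* Lemma 8, with $\epsilon=1$ and $L=N^C$, gives an extension $E$ of $T$. Its mollification $F=E_\eta$ is $N^{-C}$-monotone and satisfies
$$[F]_1\le N^C,\qquad \|E-F\|_{C^k}\le N^C\eta^\gamma,$$
with $C$ independent of $\eta\le1$. Let $\chi$ be a cutoff equal to $1$ within distance $1$ of $\Omega$, and set $u=\chi\cdot((E-F)\circ F^{-1})$. By (4), we can choose $\eta=N^{-C'}$ so that $\|u\|_{C^k}\le1/2$ and $|E-F|\le1$. Then $T=(\mathrm{id}+u)F$ on $\Omega$, and $\mathrm{id}+u$ is cheap. It remains to prove that $F$ is locally cheap. Note that $|F(0)|\le C$ and $|\nabla^jF|\le N^{C_j}$ for every $j\ge1$.

*Reduction to one coordinate.* Put $F^{(i)}(p)=(F_1(p),\dots,F_i(p),p_{i+1},\dots,p_d)$. For fixed $p_{i+1},\dots,p_d$, its first $i$ components form an $N^{-C}$-monotone map of $\mathbb R^i$. So $F^{(i)}$ is a diffeomorphism with Jacobian determinant at least $N^{-C}$. Write
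$$F=h_d\cdots h_1,\qquad h_i=F^{(i)}(F^{(i-1)})^{-1}.$$
The map $h_i$ changes only coordinate $i$. Calling that coordinate $x$, we have $h_i=(g,y,z)$, where $\partial_xg\ge N^{-C}$, $|g(0)|\le N^C$, and $|\nabla^jg|\le N^{C_j}$ for $j\ge1$.

*Reduction to compact support.* Fix $R=N^A$ with $A\ge0$. Let $\chi$ now be a tame cutoff on $\mathbb R$, equal to $1$ on $[-2R,2R]$ and supported in $(-3R,3R)$. Put
$$K=1+\sup_{[-3R,3R]^d}|\chi'(x)g|\le N^C.$$
Choose a smooth non-decreasing function $\lambda(x)$, with $\lambda(x)-x$ tame, such that

- $\lambda=0$ on $[-R,R]$;
- $\lambda'\ge K$ for $2R\le|x|\le3R$, and $\lambda'\ge1/2$ for $|x|\ge3R$;
- $\lambda(x)=x$ for $|x|\ge R'$, where $R'=CKR$.

Then $g_1=\chi(x)g+\lambda(x)$ satisfies $\partial_xg_1\ge N^{-C}$ whenever $(y,z)\in[-3R,3R]^{d-1}$. Set
$$g_2=x+\chi(y)\chi(z_1)\cdots\chi(z_{d-2})\,(g_1-x).$$
The map $(g_2,y,z)$ is a tame diffeomorphism. It equals $h_i$ on $[-R,R]^d$ and the identity outside $[-R',R']^d$. Conjugating by a dilation and applying Proposition 11 shows that $h_i$ agrees on $[-R,R]^d$ with a cheap map. Hence each $h_i$ is locally cheap, and so is $F$. Lemma 7 completes case (a).

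*Case (b).* Let $D=\operatorname{diag}(\kappa,\kappa^2,\dots,\kappa^d)$ with $\kappa=cN^{-2}$. For small $c$, the off-diagonal part of $D(\nabla T)D^{-1}$ has norm at most $(2N)^{-1}$, and $D^2\Omega\subset\Omega$. Then
$$\xi\cdot D^2(\nabla T)\xi\ge\frac{|D\xi|^2}{2N}.$$
So $D^2T$ satisfies (a) with $N^C$ in place of $N$, and it agrees on $\Omega$ with a cheap diffeomorphism. Since $D^{-2}$ is locally cheap, the same is true of $T$. ∎

### A.3 Proof of Theorem 2

**Lemma 12.** *There is $\kappa=\kappa(d,k)>0$ with the following property. Let $0<\delta\le1$, and let $u\in C^k$ be supported in $B_r$ with $\|u\|_\delta\le\kappa$. Then $\mathrm{id}+u$ agrees on $B_r$ with the time-one map of a field supported in $B_{C_r}$ whose spatial $C^k$ norm is at most $C_r\delta^{-d}$.*

*Proof.* Put $Z(p)=p/\delta$ and $\tilde u=u(\delta\,\cdot)/\delta$, so that $\|\tilde u\|_{C^k}\le\kappa$. Let $\psi(\cdot-m)$, $m\in\mathbb Z^d$, be a smooth partition of unity with $\psi$ supported in $[-1,1]^d$. List the lattice points of $[-r/\delta-1,r/\delta+1]^d$ as $m_1,\dots,m_n$, with consecutive points at distance one. Here $n\le C_r\delta^{-d}$.

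Define
$$f_i=\mathrm{id}+\sum_{l\le i}\psi(\cdot-m_l)\tilde u.$$
Then $\|f_i-\mathrm{id}\|_{C^k}\le C\kappa$. Let $\tau_m$ denote translation by $m$. For small $\kappa$,
$$f_if_{i-1}^{-1}=\mathrm{id}+(\psi(\cdot-m_i)\tilde u)\circ f_{i-1}^{-1}=\tau_{m_i}g_i\tau_{-m_i},$$
where $g_i-\mathrm{id}$ is supported in $B_{d+1}$ and has $C^k$ norm at most $1/2$. Consequently
$$\mathrm{id}+u=Z^{-1}\tau_{m_n}\,g_n\,\tau_{m_{n-1}-m_n}\,g_{n-1}\cdots g_1\,\tau_{-m_1}Z. \tag{5}$$
Split the outer dilations and translations into unit steps. Then (5) has at most $C_r\delta^{-d}$ factors. Each is either some $g_i$ or the time-one map of a field $ap+b$, with $a\in\mathbb R$, $b\in\mathbb R^d$ and $|a|,|b|\le1$.

We bring these affine fields into a bounded set by a Poincaré compactification. Let $r'=r+d+2$. Fix a radial diffeomorphism $\pi$ from $\mathbb R^d$ onto the interior of $B_{r'}$, equal to the identity on $B_{r'-1}$ and to $(r'-1/|p|)\,p/|p|$ for large $|p|$. In the coordinates $\varrho=1/|p|$ and $\xi=p/|p|$, the equation $\dot p=ap+b$ reads
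$$\dot\varrho=-a\varrho-\varrho^2\,b\cdot\xi,\qquad \dot\xi=\varrho\,(b-(b\cdot\xi)\xi).$$
This is smooth up to $\varrho=0$. So the pushforward of $ap+b$ under $\pi$ extends to a smooth field supported in $B_{r'+1}$. Choosing the extension linearly in $(a,b)$ bounds its $C^k$ norm by $C_r$.

On the open ball, conjugation by $\pi$ leaves $\mathrm{id}+u$ and every $g_i$ unchanged. Conjugate (5) by $\pi$, apply Lemma 6 to the $g_i$, and concatenate. ∎

*Proof of Theorem 2.* Let $\epsilon=M^{-1/(k-1)}$. The interpolation inequality between $\|\nabla T\|_{C^0}\le2$ and $\|\nabla T\|_{C^{k-1}}\le2M$ gives $\|T\|_{C^j}\le C\epsilon^{1-j}$ for $1\le j\le k$. By Lemma 8, $T$ has a $c$-monotone extension $F$ with $[F]_\epsilon\le C$. Fix a cutoff $\chi$ equal to $1$ on $\Omega$.

The straight-line field
$$\chi\cdot\big((F-\mathrm{id})\circ((1-t)\mathrm{id}+tF)^{-1}\big)$$
is admissible and realizes $T$. By (4), its norm is at most $C\epsilon^{1-k}=CM$. It remains to prove the bound $C\epsilon^{-d}=CM^{d/(k-1)}$.

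Put $\delta_i=2^{-i}$, and choose $n$ with $\epsilon/2<\delta_n\le\epsilon$. Let $G_0=\mathrm{id}$, $G_i=F_{\delta_i}$ for $1\le i\le n$, and $G_{n+1}=F$. All these maps are $c$-monotone. For $0\le i\le n$,
$$[G_i]_{\delta_i}+[G_{i+1}]_{\delta_i}\le C,\qquad |G_{i+1}-G_i|\le C\delta_i\ \text{ on }\operatorname{supp}\chi.$$

Divide the segment from $G_i$ to $G_{i+1}$ into $m$ equal steps. For consecutive maps $G,G'$ of this subdivision, we have $G'=(\mathrm{id}+u)G$ on $\Omega$, where
$$u=(\chi\cdot(G'-G))\circ G^{-1}.$$
By (4), $\|u\|_{\delta_i}\le C/m$, which is at most $\kappa$ for a suitable constant $m$. All the sets $G(\operatorname{supp}\chi)$ lie in one fixed ball. Lemma 12 therefore applies to every step, and the total cost is at most
$$Cm\sum_{i\le n}\delta_i^{-d}\le C\epsilon^{-d}.$$
Lemma 7 with $\rho=1$ makes the flow admissible. ∎

### A.4 Proof of Theorem 3

Fix a closed cube $Q_0$ in the interior of $\Omega$, and put $m=k-1$. For an admissible field, write $\Lambda=\Lambda_k[v]$ and $A_t=\nabla X_t$, and define
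$$a_t(x,\xi)=|A_t(x)^{-\top}\xi|^{-1},\qquad \xi\in S^{d-1}.$$
This is the factor by which the flow stretches the wavelength of a plane wave with normal $\xi$ at $x$.

**Lemma 13.** *There is $(x_0,\xi_0)\in Q_0\times S^{d-1}$ with*
$$\int_0^1a_t(x_0,\xi_0)^m\,dt\le C(1+\Lambda)^{1/\theta-1}.$$

*Proof.* Let $\sigma$ be the uniform probability measure on the sphere. For an invertible matrix $B$, computing the volume of $\{p:|Bp|\le1\}$ in polar coordinates gives $\int|B\xi|^{-d}d\sigma=|\det B|^{-1}$. Hence
$$\int_\Omega\int a_t^d\,d\sigma\,dx=\int_\Omega\det A_t\,dx=|\Omega_t|\le|\Omega|.$$
So some $(x_0,\xi_0)\in Q_0\times S^{d-1}$ satisfies $\int_0^1a_t^d\,dt\le|\Omega|/|Q_0|$. If $m\le d$, Jensen's inequality finishes the proof.

Suppose $m>d$. From $\partial_tA_t^{-\top}=-(\nabla v)^\top A_t^{-\top}$ we get $|\partial_t a_t^d|\le d\Lambda a_t^d$. Since $a_0=1$, integration gives $\sup_ta_t^d\le C(1+\Lambda)$ at $(x_0,\xi_0)$. Therefore
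$$\int_0^1 a_t^m\,dt\le\sup_ta_t^{m-d}\int_0^1 a_t^d\,dt\le C(1+\Lambda)^{m/d-1}.\qquad∎$$

*Proof of Theorem 3.* The measure $\mu$ has density $\det\nabla T/|\Omega|$. Since $X_1$ is injective and maps $\Omega$ into itself, $(X_1)_\sharp\mu=\nu$ forces $\det\nabla X_1=\det\nabla T$ on $\Omega$. Put $\ell=\ln\det\nabla T$ and $\varphi_t=\operatorname{div}v(\cdot,t)$. Formula (2) gives
$$\ell=\int_0^1\varphi_t\circ X_t\,dt,\qquad \|\varphi_t\|_{C^m(\Omega_t)}\le d\Lambda. \tag{6}$$

We prove the following claim. *For every $R\ge1$ there is a smooth gradient map $T$, equal to the identity outside $Q_0$, with*
$$|\nabla T-I|\le\tfrac12,\qquad \|T-\mathrm{id}\|_{C^k}\le R^{1/\theta},\qquad \|T-\mathrm{id}\|_{C^s}\le e^{C_*R}, \tag{7}$$
*for which (6) implies $\Lambda\ge cR$.* Such a map is a diffeomorphism of $\Omega$. The theorem follows by taking $R=\min\{M^\theta,C_*^{-1}\ln N\}$ when this number is at least $1$. Otherwise $\ln N<C_*$, and it suffices to use $d\Lambda\ge\sup|\ell|$ for one fixed small gradient perturbation of the identity, supported in $Q_0$, with $\ell\not\equiv0$.

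*Step 1: the map.* Let $\delta=e^{-C_1R}$ and $\eta=e^{-C_2R}$. We will choose $C_1$ large and then $C_2$ much larger. Below, $K$ denotes a quantity $e^{CR}$ with $C$ independent of $C_1$ and $C_2$. The symbol $K'$ denotes one in which $C$ may depend on $C_1$, but not on $C_2$.

Divide $Q_0$ into equal cubes of diameter between $c\delta$ and $\delta$. Divide each of them into $\lceil3/\delta\rceil^d$ equal cells. The cells $Q_j$, $j\ge1$, have a common side $r\ge c\delta^2$. The sphere has a $\delta$-net with at most $(3/\delta)^d$ points. Assign a net point $\xi_j$ to each cell so that every net point occurs in every cube. Then
$$\text{for all }(x,\xi)\in Q_0\times S^{d-1}\text{ there is }j\ge1\text{ with }Q_j\subset x+B_\delta\text{ and }|\xi_j-\xi|\le\delta. \tag{8}$$

Let $\chi_j$ be a fixed non-zero cutoff supported in the open unit cube, rescaled to $Q_j$. Define $T=\mathrm{id}+\nabla\psi$, where
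$$\psi(x)=-\tfrac12R^{1/\theta}\eta^{k+1}\sum_{j\ge1}\chi_j(x)\cos(\xi_j\cdot x/\eta).$$
For $\eta\le r$ and $0\le i\le\lceil s\rceil$, Leibniz's rule gives
$$|\nabla^{i+1}\psi|\le\tfrac12R^{1/\theta}\eta^{k-i}(1+C\eta/r).$$
This implies (7) when $C_2$ is large.

*Step 2: a large Fourier coefficient in every cell.* We have $\ell=\Delta\psi+O(|\nabla^2\psi|^2)$ and $2m\ge m+1$. So on $Q_j$,
$$\left|\ell-\tfrac12R^{1/\theta}\eta^m\chi_j\cos(\xi_j\cdot x/\eta)\right|\le K'\eta^{m+1}.$$
Define
$$I_j=r^{-d}\eta^{-m}\left|\int\chi_j\,\ell\,e^{\mathrm i\xi_j\cdot x/\eta}\,dx\right|.$$
Write $e^{\mathrm i\alpha}\cos\alpha=(1+e^{2\mathrm i\alpha})/2$ and integrate the oscillating term by parts once. This gives
$$I_j\ge cR^{1/\theta}-K'\eta\qquad\text{for every }j. \tag{9}$$

*Step 3: an upper bound in one cell.* We may assume $\Lambda\le R$. Grönwall's inequality, applied to the derivatives of (1), gives $\|X_t\|_{C^k(\Omega)}\le K$ and $|A_t^{-1}|\le K$ on $\Omega$. Take $(x_0,\xi_0)$ from Lemma 13, and a corresponding $j$ from (8).

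Fix $t$, write $A=A_t(x_0)$, and set
$$b=\frac{A^{-1}A^{-\top}\xi_j}{|A^{-\top}\xi_j|^2}.$$
Then $\xi_j\cdot b=1$, $|b|\le K$, and $|Ab|=a_t(x_0,\xi_j)$. Both $A_t$ and $a_t(x_0,\cdot)$ are $K$-Lipschitz. We can therefore fix $C_1$ so that
$$|A_t(x)b|\le a_t(x_0,\xi_0)+K\delta\le a_t(x_0,\xi_0)+1,\qquad x\in Q_j.$$

Integrating by parts $m$ times in the direction $b$ gives
$$\left|\int\chi_j\,(\varphi_t\circ X_t)\,e^{\mathrm i\xi_j\cdot x/\eta}\,dx\right|=\eta^m\left|\int\partial_b^m\big(\chi_j\,(\varphi_t\circ X_t)\big)\,e^{\mathrm i\xi_j\cdot x/\eta}\,dx\right|.$$
By the chain rule,
$$\partial_b^m\big(\chi_j\,(\varphi_t\circ X_t)\big)=\chi_j\,\nabla^m\varphi_t(X_t)[A_tb,\dots,A_tb]+E_t.$$
The remainder $E_t$ is supported inside $Q_j$. It involves at most $m-1$ derivatives of $\varphi_t$ and at most $m$ derivatives of $X_t$, so $\|E_t\|_{C^1}\le K'$. One more integration by parts bounds its oscillatory integral by $K'\eta r^d$. The main term is bounded pointwise by $d\Lambda(a_t(x_0,\xi_0)+1)^m$.

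Now integrate in $t$. By (6), Lemma 13 and $1+\Lambda\le2R$,
$$I_j\le d\Lambda\int_0^1(a_t(x_0,\xi_0)+1)^m\,dt+K'\eta\le C\Lambda R^{1/\theta-1}+K'\eta. \tag{10}$$
Choose $C_2$ so large that the error terms in (9) and (10) sum to at most $\frac c2R^{1/\theta}$, with $c$ as in (9). Comparing the two bounds gives $\Lambda\ge c'R$, which proves the claim. ∎

### A.5 Proof of Proposition 5

Put $\epsilon=1/P\le1$, so that $\epsilon^{1-k}\le M$ and $\epsilon^{1-s}\le N$.

*(i)* For $T\in\mathcal B(M,N)$, interpolation between $\|T'\|_{C^0}\le2$ and $\|T'\|_{C^{s-1}}\le2N$ gives $\|T-\mathrm{id}\|_{C^k}\le CN^{(k-1)/(s-1)}$. Hence $\|T-\mathrm{id}\|_{C^k}\le CP^{k-1}$. Theorem 2, with $\theta=1/(k-1)$, yields the upper bound.

For the lower bound, fix a non-zero cutoff $\chi$ with small support. Let
$$T(x)=x+\kappa\epsilon\sum_j\chi((x-x_j)/\epsilon),$$
with at least $c/\epsilon$ summands whose supports are disjoint and lie inside $\Omega$. For a small constant $\kappa$ we have $T\in\mathcal B(M,N)$, and $\ln T'$ has total variation at least $c/\epsilon$. Each $X_t$ is increasing, so by (2) this variation is at most
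$$\int_0^1\int_{\Omega_t}|\partial_x^2v|\,dx\,dt\le|\Omega|\,\Lambda_k[v].$$

*(ii)* Fix a smooth $\psi$, supported in a ball about the origin inside $\Omega$, whose Hessian takes each of the values
$$\pm e_ie_i^\top,\qquad \pm(e_i+e_j)(e_i+e_j)^\top,\qquad e_ie_i^\top-e_je_j^\top\qquad(i\ne j).$$
For a small constant $\kappa$, the map $T=\mathrm{id}+\kappa\epsilon\,(\nabla\psi)(\cdot/\epsilon)$ lies in $\mathcal B(M,N)$.

Put $B=\kappa S(t)$. A flow has positive Jacobian determinant, so $\det(I+BH)>0$ for every matrix $H$ in the list. The three families give, in order,
$$|B_{ii}|<1,\qquad |B_{ij}+B_{ji}|<3,\qquad B_{ij}B_{ji}>-(1+B_{ii})(1-B_{jj})>-4.$$
It follows that $(B_{ij}-B_{ji})^2<25$. All entries of $B$ are therefore bounded, and $|\nabla X_t|\le C$ on $\Omega$.

Finally, $\ln\det\nabla T$ is a fixed non-constant function of $x/\epsilon$, so its gradient is somewhere at least $c/\epsilon$. Inequality (3) gives $\Lambda_k[v]\ge\Lambda_2[v]\ge cP$. ∎
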